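# A Short Proof of the Xu–Zhang Approximation Bound for the Max-Cut Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we consider the max-cut problem on a complete graph with $n$ nodes and positive weights, where the ratio of the largest weight to the smallest is $L$. Xu and Zhang showed that the Goemans–Williamson algorithm, with the triangle inequalities added to the semidefinite programming (SDP) relaxation, has performance ratio at least $\alpha+\Omega(1/(n^2L))$, where $\alpha=0.87856\cdots$. We give a short proof of their theorem in its full, solution-dependent form. The proof compares the SDP value with $n$ explicit cuts and takes the average. It also removes the factor $n^2$, so that the ratio is at least $\alpha+1/(31104L)$. With a smaller constant, the same argument gives $\alpha+\Omega(1/L)$ without the triangle inequalities.

**Key words:** max-cut, semidefinite programming relaxation, approximation algorithm, performance ratio.

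**AMS subject classification:** 68W25, 90C22, 90C27.

## 1 Introduction

Goemans and Williamson [6] showed that rounding the SDP relaxation of the max-cut problem by a random hyperplane yields, in expectation, at least $\alpha=0.87856\cdots$ times the SDP value. Karloff [8] proved that this analysis is tight, even if the triangle inequalities are added. Any improved guarantee for the algorithm must therefore depend on the instance.

For special classes of graphs, better ratios have been obtained by changing the algorithm. For maximum degree $\Delta$, Feige, Karpinski and Langberg [4] add a local improvement step and reach $\alpha+\Omega(1/\Delta^4)$. Hsieh and Kothari [7] raise the gain to $\Omega(1/(\Delta^2\log\Delta))$, and Buhai et al. [3] raise it to $\Omega(1/(\Delta\log\Delta))$. Ahn, DeHaan, Kim and Lee [1] perturb the rounding and beat $\alpha$ on unweighted graphs with many edge-disjoint triangles. For approximation schemes on dense weighted instances, see [5].

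Xu and Zhang [9] keep the rounding unchanged. Their main result [9, Theorem 4.2] concerns complete graphs with positive weights and the relaxation with triangle inequalities. It is stated in terms of a weighted mean $A$ of the entries of an optimal SDP solution, and of the function
$$h(t)=\frac{2}{\pi}\,\frac{\arccos t}{1-t},\qquad t\in[-1,1),$$
whose minimum is $\alpha$. The performance ratio is at least $h(A)\ge0.8835$ if $A\in[-1,-0.8]\cup[-0.5,0]$, and otherwise it is at least
$$h(A)+\frac{\mu\varepsilon^3}{4Ln^2},\qquad \mu=0.4472,\quad \varepsilon=0.03. \tag{1.1}$$

Their proof has two steps. First, the strong convexity of $h$ bounds the gain over $h(A)$ from below by a variance. Second, and this is the long step, they argue that some entry of the solution is far from both $A$ and $1$. To do so they assume the contrary, sort the SDP vectors into two clusters, enclose the clusters in second order cones, and move one cluster along a direction chosen from a dual cone.

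In this paper we keep the first step, which is due to [9]. Section 2 proves it with a power series in place of the numerical estimate of $h''$. Section 3 replaces the whole second step by one inequality on three nodes, summed over all triples. This proves the theorem with $1/(31104L)$ in place of the last term of (1.1). Section 4 contains complements that are not needed for that proof.

Two further ingredients have precedents. The fact that a triangle cannot have all three sides near the worst-case angle is exploited in [1, 4, 9]. Splitting a complete graph according to the edges at one node, and charging the errors to triangles through that node, is familiar from correlation clustering; see Bansal, Blum and Chawla [2].

Throughout, $X\succeq0$ means that $X$ is symmetric and positive semidefinite, and $e$ is the all-one vector. The sum $\sum_{i,j}$ runs over all ordered pairs of nodes. Each edge is thus counted twice, which affects no ratio.

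## 2 The max-cut problem and its approximation

Let $n\ge2$, let $w_{ij}=w_{ji}>0$ for $i\ne j$, and let $w_{ii}=0$. Denote
$$L=\frac{\max_{i\ne j}w_{ij}}{\min_{i\ne j}w_{ij}}.$$
The max-cut problem is
$$(MC)\qquad \text{maximize }\ \tfrac12\sum_{i,j}w_{ij}(1-x_ix_j)\quad\text{subject to }\ x\in\{-1,1\}^n,$$
and its optimal value is denoted by $v(MC)$. For a matrix $X$, we call $d_{ij}=(1-X_{ij})/2$ the *length* of the pair $(i,j)$. The SDP relaxation is
$$(MCR)\qquad \text{maximize }\ \sum_{i,j}w_{ij}d_{ij}\quad\text{subject to }\ X\succeq0,\ \operatorname{diag}(X)=e.$$
Its constraints give $0\le d_{ij}\le1$ and $d_{ii}=0$. In terms of lengths, the triangle inequalities read
$$d_{ij}\le d_{ik}+d_{jk},\qquad d_{ij}+d_{ik}+d_{jk}\le2\qquad\text{for all } i,j,k. \tag{2.1}$$
They hold automatically when two indices coincide.

Let $X$ be any optimal solution of $(MCR)$ with (2.1) added, and let $R$ be its value. Every cut gives a feasible solution, and a uniformly random cut contains half of the weight on average. Hence
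$$R\ge v(MC)\ge\tfrac12\sum_{i,j}w_{ij}>0. \tag{2.2}$$

The numbers $w_{ij}d_{ij}/R$ form a probability distribution on the pairs. Denote the mean and the variance of the length under this distribution by
$$a=\frac1R\sum_{i,j}w_{ij}d_{ij}^2,\qquad V=\frac1R\sum_{i,j}w_{ij}d_{ij}(d_{ij}-a)^2.$$
The parameter $A$ of [9] is the mean of $X_{ij}$ under the same distribution, so $A=1-2a$. By the Cauchy–Schwarz inequality and (2.2), we have $R^2\le aR\sum_{i,j}w_{ij}\le2aR^2$. Therefore
$$\tfrac12\le a\le1,\qquad\text{that is,}\qquad -1\le A\le0. \tag{2.3}$$

The Goemans–Williamson algorithm writes $X_{ij}=v_i^Tv_j$ and splits the unit vectors $v_i$ by a uniformly random hyperplane through the origin. It separates $i$ from $j$ with probability $\frac1\pi\arccos X_{ij}=\frac2\pi\arcsin\sqrt{d_{ij}}$; see [6]. Let
$$g(s)=h(1-2s)=\frac2\pi\,\frac{\arcsin\sqrt s}{s},\qquad s\in(0,1].$$
The expected value of the cut, divided by $R$, is then
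$$\rho=\frac1R\sum_{i,j:\ d_{ij}>0}w_{ij}d_{ij}\,g(d_{ij}).$$
Both the performance ratio of the algorithm and the ratio $v(MC)/R$ are at least $\rho$.

**Lemma 2.1** *The function $g$ is convex, and $\rho\ge g(a)+\frac29V$.*

**Proof:** The Taylor series of $\arcsin$ has nonnegative coefficients. Thus
$$\frac\pi2\,g(s)=s^{-1/2}+\frac16s^{1/2}+\sum_{m\ge2}c_ms^{m-1/2},\qquad c_m\ge0.$$
The terms with $m\ge2$ are convex, so for $0<s<1$,
$$g''(s)\ge\frac2\pi\,s^{-5/2}\Big(\frac34-\frac s{24}\Big)\ge\frac{17}{12\pi}>\frac49.$$
If $a<1$, it follows that
$$g(s)\ge g(a)+g'(a)(s-a)+\tfrac29(s-a)^2\qquad\text{for all } s\in(0,1].$$
Put $s=d_{ij}$ and average with the weights $w_{ij}d_{ij}/R$. The linear term vanishes and the claim follows. If $a=1$, then every length is $0$ or $1$, so $\rho=g(1)$ and $V=0$. $\square$

## 3 A lower bound on the variance

It remains to show that $V$ cannot be small. The idea is that if the lengths were concentrated near $0$ and $a$, then the nodes close to a fixed node would define a cut of value about $R/a$. No cut has value greater than $R$.

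**Lemma 3.1** *If $a>2/3$, then*
$$V\ge\frac{(1-a)(a-2/3)^2}{12L}.$$

**Proof:** Denote $\varphi_{ij}=d_{ij}(d_{ij}-a)^2\ge0$ and $C=4/(a-2/3)^2$. Fix a node $k$, and consider the cut defined by
$$S_k=\{i\mid d_{ik}\le1/2\}.$$
Let $\chi_{ij}=1$ if this cut separates $i$ from $j$, and $\chi_{ij}=0$ otherwise. We claim that for all $i,j$,
$$\chi_{ij}\ \ge\ d_{ij}(2-d_{ij})-C(\varphi_{ij}+\varphi_{ik}+\varphi_{jk}). \tag{3.1}$$

If $\chi_{ij}=1$, this holds because $d_{ij}(2-d_{ij})\le1$. If $\chi_{ij}=0$, then one of the lengths $d_{ij},d_{ik},d_{jk}$ lies in the interval $[d_{ij}/2,\ 2/3]$:

- If $i,j\in S_k$, take the larger of $d_{ik}$ and $d_{jk}$. It is at most $1/2$, and by (2.1) it is at least $d_{ij}/2$.
- If $i,j\notin S_k$, take the smallest of the three. By (2.1) it is at most $2/3$, and it is at least $\min\{d_{ij},1/2\}\ge d_{ij}/2$.

The corresponding $\varphi$ is at least $\frac12d_{ij}(a-2/3)^2=2d_{ij}/C$. So the right side of (3.1) is nonpositive, which proves the claim.

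Now multiply (3.1) by $w_{ij}$ and sum over $i,j$. The left side becomes the value of a cut, which is at most $R$. On the right side, note that $\varphi_{kk}=0$ and that $\sum_jw_{ij}\le nLw_{ik}$ for $i\ne k$. We obtain
$$R\ \ge\ (2-a)R-C\Big(VR+2nL\sum_iw_{ik}\varphi_{ik}\Big).$$
Averaging over the $n$ choices of $k$ and dividing by $R$ gives
$$1-a\le C(1+2L)V\le3CLV. \qquad\square$$

Combining the two lemmas, we arrive at the main result.

**Theorem 3.2** *Consider the max-cut problem on a complete graph with positive weights, and any optimal solution of $(MCR)$ with the triangle inequalities (2.1) added. Then $A\in[-1,0]$, and the Goemans–Williamson rounding satisfies*
$$\rho\ \ge\ \begin{cases}h(A)\ \ (\ge0.8835),&\text{if }A\in[-1,-0.8]\cup[-0.5,0],\\[4pt] h(A)+\dfrac1{31104L}\ \ \Big(\ge\alpha+\dfrac1{31104L}\Big),&\text{if }A\in[-0.8,-0.5].\end{cases}$$

**Proof:** The range of $A$ is (2.3). Recall that $h(A)=g(a)$, and note that $A\in[-0.8,-0.5]$ means $a\in[0.75,0.9]$. We have
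$$g(0.75)=8/9,\qquad g(0.85)=0.8786\cdots,\qquad g(0.9)=0.88351\cdots.$$
By convexity, $g\ge0.8835$ outside $(0.75,0.9)$. Lemma 2.1 now gives the first case.

On $[0.75,0.9]$ the function $(1-a)(a-2/3)^2$ is log-concave, so it is smallest at an endpoint. Its endpoint values are $1/576$ and $49/9000$, and the first is smaller. By Lemmas 2.1 and 3.1,
$$\rho-g(a)\ge\frac29\cdot\frac1{12L}\cdot\frac1{576}=\frac1{31104L}. \qquad\square$$

Since $\mu\varepsilon^3/4<4\cdot10^{-6}<1/31104$, Theorem 3.2 implies Theorem 4.2 of [9], with its original constants, for every $n$.

## 4 Further analysis of the bound

We first show that a gain of order $1/L$ over $\alpha$ does not require the triangle inequalities.

**Theorem 4.1** *For a complete graph with positive weights, rounding any optimal solution of $(MCR)$ without (2.1) gives $\rho\ge\alpha+1/(216000L)$.*

**Proof:** Neither (2.2) nor Lemma 2.1 uses (2.1). From $d_{ij}=\|v_i-v_j\|^2/4$ and $\|v_i+v_j+v_k\|^2\ge0$ we get
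$$d_{ij}\le2(d_{ik}+d_{jk}),\qquad d_{ij}+d_{ik}+d_{jk}\le9/4.$$
With these in place of (2.1), the length chosen in the proof of Lemma 3.1 lies in $[d_{ij}/4,\ 3/4]$. For $a>3/4$, inequality (3.1) therefore holds with $C=8/(a-3/4)^2$, and the same summation gives
$$V\ge\frac{(1-a)(a-3/4)^2}{24L}.$$
If $a\in[0.8,0.9]$, the numerator is at least $1/2000$, and Lemma 2.1 gives the claim. Otherwise, since $g(0.8)=0.8810\cdots$, convexity gives $\rho\ge g(a)\ge0.881$, which suffices. $\square$

Next, the gain over $h(A)$ in Theorem 3.2 has the best possible order in $L$.

**Proposition 4.2** *For every $L\ge4$ there is a complete graph on five nodes with weight ratio $L$, and an optimal solution of $(MCR)$ with (2.1) added, such that $A\in(-0.8,-0.5)$ and $\rho\le h(A)+1/(8L)$.*

**Proof:** Number the nodes modulo $5$. Give weight $L$ to the sides $\{i,i+1\}$ and weight $1$ to the chords $\{i,i+2\}$. Let $X$ be the average of the five matrices $xx^T$ of the cuts defined by the sets $\{m,m+2\}$. Then $X$ is feasible, each side has length $4/5$, and each chord has length $2/5$.

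For any feasible solution, let $P$ be the total length of the five sides and $P'$ that of the five chords. Summing the second inequality of (2.1) over the triples $\{i,i+1,i+2\}$ gives $2P+P'\le10$. Summing $d_{i,i+1}\le d_{i,i+3}+d_{i+1,i+3}$ gives $P\le2P'$. Hence
$$5(LP+P')=(2L+1)(2P+P')+(L-2)(P-2P')\le10(2L+1).$$
Equality holds for $X$, so $X$ is optimal.

With $\theta=1/(2L+1)$, this solution has
$$a=\tfrac45-\tfrac25\theta\in(0.75,0.8),\qquad \rho=(1-\theta)g(0.8)+\theta g(0.4).$$
Since $g$ is convex and $g(0.8)>g(0.85)$, we have $g(a)\ge g(0.8)$. As $g(0.4)=1.089\cdots$, it follows that
$$\rho-g(a)\le\theta\big(g(0.4)-g(0.8)\big)\le\frac\theta4\le\frac1{8L}. \qquad\square$$

For completeness, we record how the two other bounds of [9] follow, by a condensed form of the arguments given there. They concern the maximization of $x^TQx$ subject to $(x_1^2,\dots,x_n^2)\in\mathcal F$. The relaxation maximizes $\langle Q,Z\rangle=\sum_{i,j}q_{ij}Z_{ij}$ subject to $Z\succeq0$ and $\operatorname{diag}(Z)\in\mathcal F$. Write a feasible $Z$ as $Z_{ij}=u_iu_jX_{ij}$, with $u\ge0$, $X\succeq0$ and $\operatorname{diag}(X)=e$. Rounding $X$ and multiplying the $i$-th sign by $u_i$ gives a feasible point of expected value
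$$E=\frac2\pi\sum_{i,j}q_{ij}u_iu_j\arcsin X_{ij}.$$

Let $\bar Q$ be obtained from $Q$ by replacing each off-diagonal $q_{ij}$ with $-|q_{ij}|$. Theorems 2.9 and 2.10 of [9] assume that, up to sign changes of the variables, $Q$ is a sum of certain matrices $M$, each satisfying $\bar M\succeq0$. This implies $u^T\bar Qu\ge0$. The inequalities $h(\pm t)\ge\alpha$ give $|\frac2\pi\arcsin t-\alpha t|\le1-\alpha$, with equality at $t=1$. Therefore
$$E-\alpha\langle Q,Z\rangle\ge(1-\alpha)\,u^T\bar Qu\ge0.$$

Section 3 of [9] treats an optimal $Z$ when $Q\succeq0$ has nonpositive off-diagonal entries. Put $w_{ij}=-q_{ij}u_iu_j\ge0$ for $i\ne j$. Then $X$ is optimal for $(MCR)$, and $\langle Q,Z\rangle=u^TQu+2R$. If $R=0$, the relaxation is exact. Otherwise $E=u^TQu+2\rho R$, and the proofs of (2.3) and Lemma 2.1 apply to these nonnegative weights. They give $\rho\ge h(A)$ and $h(A)\le\max\{h(-1),h(0)\}=1$. Hence $E\ge h(A)\langle Q,Z\rangle$.

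To summarize, on complete graphs with positive weights the Goemans–Williamson rounding has performance ratio $\alpha+\Omega(1/L)$, whatever the number of nodes, with or without the triangle inequalities. Proposition 4.2 limits only the gain over $h(A)$. We do not know whether $1/L$ is also the true order of the worst-case gain over $\alpha$.
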